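\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}

\title{The Data-Rate Cost of a Locally Observed Mode in Stochastically Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a networked control system whose linear plant switches among finitely many invertible state matrices according to an i.i.d.\ mode, while its input matrix stays fixed. A local controller sees the state and the mode but has no actuator. It sends discrete packets over an acknowledged erasure link to a global controller, which acts on the plant. The goal is a finite average quadratic cost at the least entropy rate of delivered packets. The benchmark is $R_0$, the sum of the positive Lyapunov exponents, which is the data-rate threshold for a publicly known mode. Suppose that the plant is irreducible and that no nonzero covariance matrix is propagated identically by all modes. We prove that the least rate is then strictly larger than $R_0$, unless the top exponent is nonpositive or all exponents are equal. In particular, $R_0$ is insufficient for almost every plant with at least two states, at least two modes and a positive top exponent. For fully actuated plants, at any drop probability that permits finite cost, we show that $R_0$ is the least rate in the two exceptional cases and for all scalar, commuting and triangular plants. Under the same conditions the least rate is at most $dR_0$ in dimension $d$, and the factor $d$ is best possible.
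\end{abstract}

\section{Introduction}

Many plants in networked control systems (NCSs) change their dynamics with load, faults or task, and often only the device next to the plant sees the change. Asghari, Ouyang and Nayyar \cite{AON} modeled this by a stochastically switched linear system in which a local controller reports to a global controller over a lossy link, and they found the optimal strategies. Critical drop probabilities for the unswitched model were obtained in \cite{OAN}. A packet in \cite{AON} has two fields, the real-valued state and the mode. Since a physical link carries bits, it is natural to ask how many of them the second field requires.

For a time-invariant plant, the data-rate theorem says that the least stabilizing rate is the sum of the logarithms of the moduli of the unstable eigenvalues \cite{WB,TM,NE}. Lossy links are treated in \cite{MFDN}. The closest earlier work on switched plants is by Nair, Dey and Evans \cite{NDE}. They let the code depend on the observed modes and showed that the least mean rate is the growth rate of unstable volumes. Less is known when the controller cannot see the mode. Sufficient rates under dwell-time conditions appear in \cite{Lib,BJ}, where part of each packet is spent on the mode. For scalar and autoregressive plants with packets of bounded size, parameter uncertainty is known to raise the required size \cite{OI,KPRR}. We are not aware of a result that decides whether a private mode raises the least \emph{average} rate.

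This paper addresses that question. We keep the i.i.d.\ local mode and the acknowledged link of \cite{AON}. To isolate communication, we remove the global plant and the local actuator, and we take the input matrix to be independent of the mode. A vehicle whose payload changes and which is steered from a ground station is a typical example. Its encoder could report every change, which adds the entropy of the mode to the rate. It could also describe the state alone and hope that the mode comes for free.

Whether that hope is justified depends on the algebra of the state matrices. Let $R_0$ be the sum of the positive Lyapunov exponents. Our main result, Theorem~\ref{thm:main}, concerns irreducible plants whose modes are distinguishable in the sense of Section~\ref{sec:main}. It shows that the least rate exceeds $R_0$ unless the top exponent is nonpositive or all exponents coincide. For fully actuated plants and drop probabilities that permit finite cost, this criterion is exact. In that setting the mode is also free for all scalar, commuting and triangular plants, and the sharp upper bound on the ratio of the least rate to $R_0$ is the state dimension. We do not obtain a formula for the least rate of every plant.

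Our explicit lower bound refines the entropy balance of \cite{TM,NE} by a term modeled on Furstenberg's entropy \cite{Fur}. That term vanishes for two-mode plants and can be outweighed by stable directions, so the main theorem needs a different argument. We show that a rate close to $R_0$ makes the inputs almost independent of the modes, and that such inputs cannot stabilize the plant. The comparison of past and future in this proof is inspired by Ledrappier's invariance argument \cite{Led}. The extremal plants for the dimension factor approximate the isotropic matrices studied by Newman \cite{New}.

\subsection{Notation}
Logarithms are natural, $a^+=\max\{a,0\}$, and $X_{s:t}=(X_s,\dots,X_t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\wedge^jA$ for the $j$-th exterior power. PSD means symmetric positive semi-definite. The projective space of lines in $\R^d$ is $\PP$, and $[x]$ is the line through $x\neq0$. The image of a measure $\sigma$ under $A$ is $A\sigma$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. The facts we use about them are in \cite{PW}.

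\subsection{Organization}
Section~\ref{sec:model} states the problem. Section~\ref{sec:lower} gives lower bounds for all plants, and Section~\ref{sec:upper} gives strategies and upper bounds. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:conc} lists what remains open. Proofs are collected in the Appendices.

\section{System Model and Problem Formulation}\label{sec:model}

The plant has state $X_t\in\R^d$ and evolves as
\begin{equation}\label{plant}
X_{t+1}=A(M_t)X_t+BU_t+W_t,\qquad t=0,1,\dots
\end{equation}
The modes $M_t\in\{1,\dots,\kappa\}$ are i.i.d.\ with law $\pi$, where every $\pi(m)>0$, and every $A(m)$ is invertible. The noises $W_t$ are i.i.d. Both $X_0$ and $W_t$ have bounded densities and finite second moments. The link states $\Gamma_t\in\{0,1\}$ are i.i.d.\ with drop probability $p=\prob(\Gamma_t=0)<1$. All these variables are independent. The plant is \emph{fully actuated} if $B$ is invertible.

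At time $t$, the local controller $C^1$ selects a packet from a countable alphabet as a measurable function of $(X_{0:t},M_{0:t},Z_{0:t-1})$. The link output $Z_t$ is this packet if $\Gamma_t=1$ and is $\emptyset$ otherwise. Past outputs are known to $C^1$ through acknowledgments. The global controller $C^0$ selects $U_t$ as a function of $Z_{0:t}$.

A strategy of the two controllers is \emph{stabilizing} if
\begin{equation}\label{cost}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ee\big[|X_t|^2+|U_t|^2\big]<\infty .
\end{equation}
Positive definite mode-dependent weights would give the same notion. The \emph{rate} of a strategy is
\begin{equation}\label{rate}
R=\limsup_{T\to\infty}\frac1T H(Z_{0:T-1}\mid\Gamma_{0:T-1}).
\end{equation}
If each packet is a word of a prefix-free code selected by $Z_{0:t-1}$, then $R$ is at most the mean delivered length per step, measured in nats. Our lower bounds therefore hold for that length too.

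\begin{problem}\label{prob}
Characterize the infimum $R^*$ of the rates of stabilizing strategies, where $R^*=\infty$ if there are none.
\end{problem}

For comparison, let $R^{\rm pub}$ be the same infimum when $C^0$ also observes $M_{0:t}$ and the entropy in \eqref{rate} is also conditioned on $M_{0:T-1}$.

Write $A_t=A(M_t)$ and $\Phi_{s,t}=A_{t-1}\cdots A_s$, with $\Phi_{t,t}$ the identity. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ and the benchmark rate are defined by
\[
\lambda_1+\dots+\lambda_j=\lim_{n\to\infty}\frac1n\ee\log\|\wedge^j\Phi_{0,n}\|,\qquad R_0=\sum_{i=1}^d\lambda_i^+ .
\]
Finally, $\beta$ is the spectral radius of $\sum_m\pi(m)A(m)\otimes A(m)$.

\section{Decomposition of the Rate and a Lower Bound}\label{sec:lower}

The packets must spend $R_0$ per step on the state. Anything they reveal about the modes is an additional expense.

\begin{lemma}\label{lem:split}
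A stabilizing strategy of rate $R$ satisfies
\[
R\ \ge\ R_0+\limsup_{T\to\infty}\frac1T I\big(M_{0:T-1};\,Z_{0:T-1},W_{0:T-1},\Gamma_{0:T-1}\big).
\]
Moreover, $R^{\rm pub}\ge R_0$.
\end{lemma}

An unseen mode also spreads the belief of $C^0$ about the state. In \cite{AON} this appears as an extra covariance term. Its counterpart for entropy is
\begin{equation}\label{Delta}
\Delta=\min_{\nu}\ I\big(M;[A(M)\xi]\big),
\end{equation}
where $M\sim\pi$, the direction $[\xi]\sim\nu$ is independent of $M$, and $\nu$ ranges over the probability measures on $\PP$. The minimum is attained by compactness and lower semicontinuity. Hence $\Delta>0$ exactly when no $\nu$ has the same image under all the $A(m)$.

\begin{theorem}\label{thm:lower}
For every $B$ and $p$,
\[
R^*\ge\max\{R_0,\ \lambda_1+\dots+\lambda_d+\Delta\}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:split} and the theorem are proved in Appendix~\ref{app:lower}.
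\end{proof}

\begin{remark}\label{rem:limits}
If $\lambda_d\ge0$, the private mode costs at least $\Delta$. Negative exponents weaken the bound. Also, $\Delta=0$ whenever $\kappa=2$, because the single map $A(1)^{-1}A(2)$ preserves some probability measure on $\PP$.
\end{remark}

\section{Strategies Based on Infrequent Resets}\label{sec:upper}

The strategies of this section never name the mode. The plant runs freely for a long frame, then $C^1$ describes the state to unit accuracy and $C^0$ cancels it. If the plant is block triangular, each block has its own frame length.

\begin{theorem}\label{thm:upper}
Let the plant be fully actuated. A stabilizing strategy exists if and only if $p\beta<1$. In that case:
\begin{enumerate}
\item $R^{\rm pub}=R_0$, and $R^*\le R_0+H(\pi)$.
\item Suppose that in some basis all the $A(m)$ are block upper triangular, with $q\ge1$ diagonal blocks of sizes $d_1,\dots,d_q$ and top exponents $\lambda^{(1)},\dots,\lambda^{(q)}$. Then
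\begin{equation}\label{blocks}
R^*\le\sum_{i=1}^q d_i\,(\lambda^{(i)})^+ .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The strategies are constructed in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}\label{rem:free}
The exponents of a block triangular plant are those of its diagonal blocks. So \eqref{blocks} gives $R^*=R_0$ if in each block the top exponent is nonpositive or all exponents are equal. This covers scalar and triangular plants. It also covers commuting plants, whose blocks can be taken to be scalars or scaled planar rotations.
\end{remark}

With a single block, \eqref{blocks} gives a bound that does not depend on the number of modes.

\begin{theorem}\label{thm:factor}
If the plant is fully actuated and $p\beta<1$, then $R_0\le R^*\le dR_0$. For every $d\ge2$ and $\varepsilon>0$, there is such a plant with $R_0>0$ and $R^*\ge(d-\varepsilon)R_0$.
\end{theorem}
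\begin{proof}
The argument is in Appendix~\ref{app:factor}.
\end{proof}

\section{When the Mode Requires Additional Rate}\label{sec:main}

The plant is \emph{irreducible} if no subspace other than $\{0\}$ and $\R^d$ is invariant under all the $A(m)$. Its modes are \emph{distinguishable} if there is no nonzero PSD matrix $Q$ with
\begin{equation}\label{dist}
A(1)QA(1)^\tp=\dots=A(\kappa)QA(\kappa)^\tp .
\end{equation}
This can be tested by a linear matrix inequality. It holds if $A(1)^{-1}A(2)$ has no eigenvalue of modulus one, since \eqref{dist} makes that matrix an isometry of the range of $Q$ in a suitable norm.

\begin{theorem}\label{thm:main}
Let the plant be irreducible, with distinguishable modes.
\begin{enumerate}
\item If $\lambda_1>0$ and $\lambda_1>\lambda_d$, then $R^*>R_0$ for every $B$ and $p$.
\item If the plant is fully actuated and $p\beta<1$, then $R^*=R_0$ if and only if $\lambda_1\le0$ or $\lambda_1=\lambda_d$.
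\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:main}.
\end{proof}

The proof excludes two ways of hiding the modes. The first is to act rarely, as in Section~\ref{sec:upper}. A large cancellation then discloses the direction of the state, and this direction carries information about the preceding modes. The second is to act often. The later inputs then disclose a projection of the state that depends on future modes, and the encoder cannot hide the past from all such projections at once.

\begin{corollary}\label{cor:generic}
Let $d\ge2$ and $\kappa\ge2$. For Lebesgue-almost every $(A(1),\dots,A(\kappa))$, and for all $\pi$, $B$ and $p$, if $\lambda_1>0$ then $R^*>R_0$.
\end{corollary}
\begin{proof}
The hypotheses of Theorem~\ref{thm:main} are verified in Appendix~\ref{app:generic}.
\end{proof}

\begin{remark}
A concrete example is the pair of shears $A(1)=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $A(2)=\left[\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right]$. Each preserves only one probability measure on $\PP$, a point mass, and the two masses differ. So the plant is irreducible, and $\lambda_1=-\lambda_2>0$ by Claim~\ref{cl:fur}. The eigenvalues of $A(1)^{-1}A(2)$ are $(3\pm\sqrt5)/2$. Hence $R^*>R_0$.
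\end{remark}

Remark~\ref{rem:free} shows that irreducibility cannot be omitted from Theorem~\ref{thm:main}. Distinguishability cannot be omitted either.

\begin{proposition}\label{prop:tiles}
Let $D=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $O=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, let $B$ be the identity, and let $p=0$. For some $a>1$, the plant with $A(1)=aD$ and $A(2)=aDO$ is irreducible, has $\lambda_1>\max\{0,\lambda_2\}$, and satisfies $R^*=R_0$.
\end{proposition}
\begin{proof}
The strategy is given in Appendix~\ref{app:tiles}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We studied the rate needed to stabilize a plant whose i.i.d.\ mode is seen only by the encoder. For almost every plant with at least two states, at least two modes and a positive top exponent, the sum of the positive exponents is not enough. For fully actuated plants over links that permit finite cost, the sharp bound on the relative increase is the state dimension, and we gave an exact criterion for an increase in the irreducible, distinguishable case. The gap in Theorem~\ref{thm:main} comes from a compactness argument and is not explicit. Its exact size remains open, as do the cases of Markov modes, mode-dependent input matrices and local actuation.

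\appendices

\section{Preliminary Results}

Throughout the Appendices, $Y_t=A_tX_t$, and $b\ge1$ satisfies $\|A(m)^{\pm1}\|\le e^b$ for all $m$. Constants $C$ may change from line to line. For a two-sided i.i.d.\ mode sequence, the \emph{forward} and \emph{backward rates} of $v\ne0$ at time $t$ are
\[
\lim_{n\to\infty}\frac1n\log|\Phi_{t,t+n}v|\qquad\text{and}\qquad\lim_{n\to\infty}\frac1n\log|\Phi_{t-n,t}^{-1}v| .
\]
The first three claims are classical.

\begin{claim}[Oseledets, see \cite{Via}]\label{cl:ose}
Almost surely both rates exist for all $v\neq0$. Fix $\gamma\le\lambda_1$ and let $k=\#\{i:\lambda_i\ge\gamma\}$. Together with $0$, the vectors of forward rate less than $\gamma$ form a subspace $E^-_t$ determined by $M_{\ge t}$. Those of backward rate at most $-\gamma$ form a $k$-dimensional subspace $E^+_t$ determined by $M_{<t}$. We have $\R^d=E^+_t\oplus E^-_t$ and $A_tE^-_t=E^-_{t+1}$. The map $\R^d/E^-_0\to\R^d/E^-_n$ induced by $\Phi_{0,n}$ has least singular value $e^{\lambda_kn+o(n)}$.
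\end{claim}

\begin{claim}[Furstenberg and Kifer \cite{FK}]\label{cl:fk}
If the plant is irreducible, each fixed $v\ne0$ almost surely has forward rate $\lambda_1$ and backward rate $-\lambda_d$.
\end{claim}

\begin{claim}[Furstenberg \cite{Fur}, see also \cite{Led,Via}]\label{cl:fur}
If no probability measure on $\PP$ is invariant under all the $A(m)$, then $\lambda_1>\lambda_d$. If such a measure $\nu$ exists, the $A(m)$ are conformal for a common inner product or preserve a finite union of nonzero proper subspaces. If $\nu$ exists and the plant is irreducible, then $\lambda_1=\lambda_d$.
\end{claim}

To see the last assertion, use Claim~\ref{cl:fk} and invariance to write $\lambda_1=\ee\int\log|A_0\xi|\,d\nu$ and $-\lambda_d=\ee\int\log|A_0^{-1}\xi|\,d\nu$, with $|\xi|=1$. The substitution $[\xi]\mapsto[A_0\xi]$ shows that the two integrals are opposite.

\begin{claim}\label{cl:max}
For $1\le j\le d$ and $\varepsilon>0$ there is $C$ such that, for all $\ell$,
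\[
\ee\max_{0\le r\le s\le\ell}\Big[\log\|\wedge^j\Phi_{r,s}\|-(\lambda_1+\dots+\lambda_j+\varepsilon)(s-r)\Big]\le C\log(\ell+2).
\]
\end{claim}
\begin{proof}
Choose $n$ with $\ee\log\|\wedge^j\Phi_{0,n}\|\le(\lambda_1+\dots+\lambda_j+\varepsilon/2)n$, and cut $[r,s)$ into pieces of length $n$. The bracket is at most a constant plus a sum of bounded i.i.d.\ variables with negative mean. By Chernoff's bound, this sum exceeds $x$ with probability at most $e^{-cx}$, where $c>0$ does not depend on the number of terms. Take a union bound over $(r,s)$.
\end{proof}

The next claim provides a substitute for the covariance that needs no moments.

\begin{claim}\label{cl:Q}
Let $\sigma$ be a probability measure on $\R^d$, and let $E$ be the linear span of its support. One can assign to $\sigma$ a PSD matrix $Q(\sigma)$ with range $E$, such that $Q(L\sigma)=LQ(\sigma)L^\tp$ for every $d\times d$ matrix $L$ that is injective on $E$.
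\end{claim}
\begin{proof}
Set $Q(\sigma)=0$ if $E=\{0\}$. Otherwise, for $u$ in the dual space of $E$, let $\varphi(u)=\int\min\{1,|u(x)|\}\,\sigma(dx)$. This function is continuous, positive away from $0$, and nondecreasing along rays. So $\{\varphi\le c\}$ is bounded for small $c>0$. Let $c_*\le1$ be the supremum of such $c$. The set $\{\varphi\le c_*/2\}$ is a compact neighborhood of $0$. The uniform average of $u(x)^2$ over this set is the square of a Euclidean norm on $E$, defined without coordinates. Put $Q(\sigma)=\sum_iv_iv_i^\tp$, where $(v_i)$ is any orthonormal basis for that norm. Each step commutes with linear isomorphisms from $E$ onto another space.
\end{proof}

\begin{claim}\label{cl:log}
Under a stabilizing strategy, $\ee\max_{t\le T}\big|\log|X_t|\big|=O(\log T)$.
\end{claim}
\begin{proof}
Since $W_{t-1}$ is independent of $X_t-W_{t-1}$, the densities of the $X_t$ are uniformly bounded, and so is $\ee|X_t|^{-1/2}$. The maximum is at most $2\log\sum_{t\le T}(|X_t|^{1/2}+|X_t|^{-1/2})$. Apply \eqref{cost} and Jensen's inequality.
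\end{proof}

\section{Proof of Lemma \ref{lem:split} and Theorem \ref{thm:lower}}\label{app:lower}

We may assume that the rate is finite. Fix $T$ and write $Z,M,W,\Gamma$ for the sequences over $0,\dots,T-1$. By independence of $M$ and $(W,\Gamma)$,
\[
H(Z\mid\Gamma)\ge H(Z\mid W,\Gamma)=I(M;Z,W,\Gamma)+H(Z\mid M,W,\Gamma).
\]
We show that the last term is at least $R_0T-O(\log T)$. Let $k$ be the number of positive exponents, which we may take to be nonzero. Let the rows of $L$ be the top $k$ left singular vectors of $\Phi_{0,T}$. Then $L\Phi_{0,T}=\Sigma L'$, where $L'$ has orthonormal rows and $\det\Sigma=\|\wedge^k\Phi_{0,T}\|$. The projection of $X_0$ complementary to $L'$ has bounded second moment, so $h(L'X_0\mid M)\ge h(X_0)-C$. By subadditivity, $\ee\log\det\Sigma\ge R_0T$. Finally, $LX_T-L\Phi_{0,T}X_0$ is a function of $(Z,M,W)$, and $\ee|X_T|^2=O(T)$. Hence
\[
O(\log T)\ge h(LX_T\mid Z,M,W,\Gamma)\ge R_0T-C-H(Z\mid M,W,\Gamma).
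\]
This estimate remains valid if $U_t$ depends on the modes. Both parts of the lemma follow.

For the theorem, let $\mathcal D_t=(Z_{0:t-1},W,\Gamma)$. The mode $M_t$ is independent of $(X_t,\mathcal D_t)$, so
\[
h(Y_t\mid\mathcal D_t)=h(X_t\mid\mathcal D_t)+\ee\log|\det A_t|+I(M_t;Y_t\mid\mathcal D_t).
\]
The middle term is $\sum_i\lambda_i$. The last is at least $\Delta$, by data processing and \eqref{Delta} applied to the conditional law of $[X_t]$. Since $X_{t+1}-Y_t$ is a function of $\mathcal D_{t+1}$,
\[
h(X_{t+1}\mid\mathcal D_{t+1})\ge h(Y_t\mid\mathcal D_t)-H(Z_t\mid\mathcal D_t).
\]
All these entropies are finite, by induction. Summing over $t$ gives $H(Z\mid\Gamma)\ge T(\sum_i\lambda_i+\Delta)-O(\log T)$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We may take $B$ to be the identity.

\subsection{Necessity of $p\beta<1$}
If the packets at times $t-j,\dots,t-1$ are lost, then $W_{t-j-1}$ enters $X_t$ only through the term $\Phi_{t-j,t}W_{t-j-1}$. The noise covariance is positive definite. Taking variances given the modes and link states yields, for some $c>0$,
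\[
\ee|X_t|^2\ge c\sum_{j<t}p^j\,\ee\|\Phi_{0,j}\|^2\ge c\sum_{j<t}(p\beta)^j .
\]
So \eqref{cost} fails if $p\beta\ge1$. From now on $p\beta<1$.

\subsection{The strategy and its cost}
Work in the basis of part 2). Choose integers $n_1,\dots,n_q$ such that $n_{i+1}$ divides $n_i$. The frames of block $i$ are the intervals $[jn_i,(j+1)n_i)$. Block $i$ is \emph{due} at time $t$ if no packet was delivered earlier in its current frame. For each due block, the packet contains an integer vector $\tilde Y^i_t$ nearest to block $i$ of $Y_t$. If no block is due, the packet is a fixed symbol.

On delivery, $C^0$ applies $U^i_t=-\tilde Y^i_t$ to each due block. We call this a \emph{reset} of block $i$. All other inputs are zero. Reset times depend only on the link states, and a reset of block 1 resets every block.

Condition on the link states, and let $J$ be the number of consecutive drops just before time $t$. Either $t-J=0$, or a reset of all blocks occurred at most $n_1$ steps before $t-J$. Just after that reset the state is a bounded rounding error plus noise, and every step satisfies $|X_{s+1}|\le e^b|X_s|+\sqrt d+|W_s|$. So $X_{t-J}$ has bounded conditional second moment.

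Choose $\beta'>\max\{1,\beta\}$ with $p\beta'<1$. The last $J$ steps are uncontrolled, and $\ee\|\Phi_{0,j}\|^2\le C\beta'^j$. Therefore
\[
\ee|X_t|^2\le C\sum_{j\ge0}p^j(j+1)^2\beta'^j<\infty
\]
uniformly in $t$. As $|U_t|\le e^b|X_t|+\sqrt d$, the strategy is stabilizing.

Blocks $i+1,\dots,q$ evolve on their own. The same argument bounds the second moment of their state $X^{i+1:q}_t$ by a constant independent of $n_1,\dots,n_i$.

\subsection{Proof of part 2)}
Let $s<t$ be consecutive resets of block $i$, with $s=-1$ before the first. Let $\Phi^i$ denote products of the $i$-th diagonal blocks. Then
\[
1+|\tilde Y^i_t|\le\max_{s\le r\le t}\|\Phi^i_{r+1,t+1}\|\,\Big(1+\sum_{r=s}^tN_r\Big),
\]
where $N_r=\sqrt d+|W_r|+e^b|X_r^{i+1:q}|$ and $N_{-1}=|X_0|$. There are at most $\lceil T/n_i\rceil$ resets before $T$, and the corresponding lengths $t-s$ sum to at most $T$. Apply Claim~\ref{cl:max} to block $i$, given the link states, and use concavity of the logarithm. This gives
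\[
\ee\sum_{\text{resets }t<T}\log(1+|\tilde Y^i_t|)\le\big((\lambda^{(i)})^++\varepsilon\big)T+C_i\lceil T/n_i\rceil\log(n_i+2),
\]
with $C_i$ independent of $n_1,\dots,n_i$.

By Kraft's inequality, $\Z^{d_i}$ has a prefix-free code in which $y$ has length at most $(d_i+\varepsilon)\log(1+|y|)+C_\varepsilon$ nats. The expected total length bounds the entropy in \eqref{rate}. Choose $n_q$, then $n_{q-1}$, and so on, large enough, and let $\varepsilon\to0$. This proves \eqref{blocks}.

\subsection{Proof of part 1)}
Use the same strategy with $q=1$, and let $s<t$ be consecutive resets with $\ell=t-s$. Then $Y_t=\sum_{r=s+1}^t\Phi_{r,t+1}N'_r$, where the $N'_r$ have bounded second moments given $(M,\Gamma)$. Add to $\tilde Y_t$ an independent vector uniform on the unit cube. By Cauchy--Schwarz, the conditional second-moment matrix of the sum is at most
\[
C\ell\sum_{r=s+1}^{t+1}\Phi_{r,t+1}\Phi_{r,t+1}^\tp .
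\]
So the conditional entropy of $\tilde Y_t$ is at most a constant plus half the log-determinant of this matrix.

By Cauchy--Binet, the determinant is $(C\ell)^d$ times a sum of at most $(d\ell+d)^d$ squares of the quantities on the left of
\[
\big|\Phi_{r_1,t+1}v_1\wedge\dots\wedge\Phi_{r_d,t+1}v_d\big|\le\prod_{j=1}^d\|\wedge^j\Phi_{r_j,r_{j+1}}\| .
\]
Here the $v_j$ are coordinate vectors and $s<r_1\le\dots\le r_d\le r_{d+1}=t+1$. The inequality follows by adjoining $v_j$ to the wedge at time $r_j$. Since $\lambda_1+\dots+\lambda_j\le R_0$, Claim~\ref{cl:max} bounds the entropy, averaged over the modes, by $(R_0+\varepsilon)\ell+C\log(\ell+2)$.

Sum over resets, and let $n_1\to\infty$ and then $\varepsilon\to0$. This gives $R^{\rm pub}\le R_0$, and Lemma~\ref{lem:split} gives equality. In this strategy $C^0$ does not use the modes, and $H(Z\mid\Gamma)\le H(Z\mid M,\Gamma)+TH(\pi)$. So $R^*\le R_0+H(\pi)$. \qed

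\section{Proof of Theorem \ref{thm:factor}}\label{app:factor}

Theorems~\ref{thm:lower} and \ref{thm:upper} give $R_0\le R^*\le d\lambda_1^+\le dR_0$.

For a unit vector $\eta$, put $J_A(\eta)=|\det A|^{-1}|A^{-1}\eta|^{-d}$. Computing the volume of an ellipsoid in polar coordinates shows that $J_A$ has mean one on the sphere. Also, $J_A(A\xi/|A\xi|)=|A\xi|^d/|\det A|$ when $|\xi|=1$. Apply the Donsker--Varadhan inequality to \eqref{Delta} with test function $\log J_{A(m)}(\eta)$. Theorem~\ref{thm:lower} then gives
\begin{equation}\label{DV}
R^*\ge d\min_{|\xi|=1}\ee\log|A_0\xi|-\log\max_{|\eta|=1}\ee J_{A_0}(\eta).
\end{equation}

Let $D=\operatorname{diag}(L,1/L,\dots,1/L)$, with $L>1$ so large that the spherical mean $c$ of $\log|D\xi|$ is positive. Let $A=ODO'$, where $O$ and $O'$ are independent Haar orthogonal matrices. Then $\ee\log|A\xi|=c$ and $\ee J_A(\eta)=1$ for all unit $\xi$ and $\eta$.

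Approximate the law of $A$ weakly by finitely supported laws on the same compact set, and take $p=0$ and $B$ the identity. Both expectations converge uniformly, by equicontinuity. So the right side of \eqref{DV} tends to $dc$. By the martingale law of large numbers, $\lambda_1$ lies between the minimum and the maximum over $\xi$ of $\ee\log|A_0\xi|$, so $\lambda_1\to c$. Since $\|\wedge^2A_0\|=1$, we have $\lambda_1+\lambda_2\le0$, and eventually $R_0=\lambda_1$. Hence $R^*/R_0\to d$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Part 2) follows from part 1) and \eqref{blocks} with $q=1$. Under the hypotheses of part 1), Claims~\ref{cl:Q} and \ref{cl:fur} give the following two facts.
\begin{itemize}
\item[(N1)] No nonzero finite measure on $\R^d\setminus\{0\}$ has the same image under all the $A(m)$.
\item[(N2)] No nonzero finite measure on $\PP$ is invariant under all the $A(m)$.
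\end{itemize}

Suppose that $R^*=R_0$. Take stabilizing strategies whose rates tend to $R_0$. For each, choose a horizon $T$ and let $\mathcal D=(Z,W,\Gamma)$ be the data over $0,\dots,T-1$. By Lemma~\ref{lem:split} and Claim~\ref{cl:log}, we can let $T\to\infty$ so fast that, along this sequence,
\begin{equation}\label{seq}
I(M_{0:T-1};\mathcal D)=o(T),\qquad H(Z\mid W,\Gamma)\le(R_0+1)T,\qquad \ee\max_{t\le T}\big|\log|X_t|\big|=o(T).
\end{equation}
We pass to subsequences without further mention. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else.

Put $V_t=BU_t+W_t$, so that $X_{t+1}=Y_t+V_t$ and $V_t$ is a function of $(Z_{0:t},W)$. Let $\mathcal F_t=(X_0,W,\Gamma,M_{<t})$. It determines $X_{0:t}$ and $Z_{0:t-1}$, and it is independent of $M_{\ge t}$. Define
\[
G_t=\min_{t\le s\le T}\big(\log|X_s|+bs\big),\qquad r_t=e^{G_t-bt}\le|X_t| .
\]
The sequence $G_t$ is nondecreasing, and $|\log r_t|\le\max_s\big|\log|X_s|\big|$. Thus $\ee[G_T-G_0]=bT+o(T)$.

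\subsection{Deep cancellations are rare}
A large ratio $|X_t|/r_t$ means that the state later falls much faster than any mode can contract it.

\begin{claim}\label{cl:tight}
The variables $|X_\tau|/r_\tau$ are tight.
\end{claim}
\begin{proof}
Otherwise $\prob(|X_\tau|/r_\tau>e^{4K})\ge c$ for some fixed $c>0$ and some $K\to\infty$. By \eqref{seq}, $K=o(T)$. Put $N=\lfloor\sqrt K\rfloor$. The \emph{grid times} are $T$ and the positive multiples of $N$ below $T$. Let $t'$ be the first grid time strictly after $t$.

\emph{Step 1: side information.} For each grid time $j$, let $s(j)$ be the first minimizer in the definition of $G_j$. Let $S$ list all the pairs $(s(j),\lceil G_j\rceil)$. Both coordinates are nondecreasing integer sequences with $O(T/N)$ terms. Their first terms and total increases have expected size $O(T)$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Applying this to the increments gives
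\[
H(S)=O\big((T/N)\log N+\log T\big)=o(T).
\]
By the chain rule, taken forward and then backward in time,
\[
\sum_tI(M_t;\mathcal F_t,S)\le H(S),\qquad \sum_tI(M_t;\mathcal D,S,M_{>t})\le I(M_{0:T-1};\mathcal D)+H(S).
\]
Both right sides are $o(T)$. Pinsker's inequality therefore gives
\begin{equation}\label{pinsker}
\ee\big[(\ind\{M_\tau=m\}-\pi(m))\,\psi_\tau\big]\to0
\end{equation}
for uniformly bounded $\psi_t$ of either of two kinds: functions of $(\mathcal F_t,S)$, or functions of $(\mathcal D,S,M_{>t})$.

\emph{Step 2: backward reconstruction.} Run the recursion $x_{i+1}=A_ix_i+V_i$ backward from $x_{s(t')}=0$ to time $t+1$, and set $\hat Y_t=x_{t+1}-V_t$. This is a function of $(\mathcal D,S,M_{>t})$, and
\[
|\hat Y_t-Y_t|\le e^{b(s(t')-t)}|X_{s(t')}|\le\epsilon_t,\qquad\text{where }\epsilon_t=e^{\lceil G_{t'}\rceil-bt}.
\]
Note that $\epsilon_t$ is a function of $S$, and $\epsilon_{t+1}=e^{-b}\epsilon_t$ unless $t+1$ is a grid time. With $\chi(u)=\min\{1,(u-1)^+\}$, define the weights
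\[
w_t=\chi\Big(\frac1K\log\frac{|X_t|}{\epsilon_t}\Big),\qquad \hat w_t=\chi\Big(\frac1K\log\frac{|\hat Y_t|}{\epsilon_t}\Big),\qquad w_T=0 .
\]
If $w_t$ or $\hat w_t$ is nonzero, then $|\hat Y_t-Y_t|\le e^{b-K}|Y_t|$. It follows that $|w_t-\hat w_t|\le(b+1)/K$ for large $K$. Also $\ee[G_{\tau'}-G_\tau]=O(N)=o(K)$, so $\liminf\ee w_\tau\ge c$.

\emph{Step 3: the modes act alike.} Call $a_t>0$ a \emph{gauge} if it is a function of $(Z_{0:t-1},W,\Gamma)$. Let $f$ be continuous on $\R^d\setminus\{0\}$, and either compactly supported or a function of $[x]$. In both cases $f$ changes uniformly little under a small relative change of its argument. Up to $o(1)$ at each step,
\begin{align*}
\pi(m)\,\ee\big[w_\tau f(A(m)X_\tau/a_\tau)\big]
&=\ee\big[\ind\{M_\tau=m\}\,w_\tau f(Y_\tau/a_\tau)\big]
=\ee\big[\ind\{M_\tau=m\}\,\hat w_\tau f(\hat Y_\tau/a_\tau)\big]\\
&=\pi(m)\,\ee\big[\hat w_\tau f(\hat Y_\tau/a_\tau)\big]
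=\pi(m)\,\ee\big[w_\tau f(Y_\tau/a_\tau)\big].
\end{align*}
The first and third equalities use the two cases of \eqref{pinsker}, and the others use Step 2. Thus, for every $m$,
\begin{equation}\label{alike}
\ee\big[w_\tau f(A(m)X_\tau/a_\tau)\big]-\ee\big[w_\tau f(Y_\tau/a_\tau)\big]\to0 .
\end{equation}
Any vague limit on $\R^d\setminus\{0\}$ of the laws of $X_\tau/a_\tau$, weighted by $w_\tau$, therefore has the same image under all the $A(m)$. By (N1) it is zero. So for every gauge and every $\eta\in(0,1)$,
\begin{equation}\label{noscale}
\ee\big[w_\tau\ind\{\eta\le|X_\tau|/a_\tau\le1/\eta\}\big]\to0 .
\end{equation}

\emph{Step 4: the inputs are negligible at weighted times.} We show that, for each $0<\eta<e^{-b}/2$,
\begin{equation}\label{lazy}
\ee\big[w_\tau\ind\{|V_\tau|>\eta|X_\tau|\}\big]\to0 .
\end{equation}
Fix $\ell>0$. Given $(Z_{0:t-1},W,\Gamma)$, at most $e^\ell$ values of $Z_t$ have conditional probability at least $e^{-\ell}$. The corresponding values of $|V_t|$ define $\lfloor e^\ell\rfloor$ gauges, where zero or missing values are replaced by 1. By \eqref{seq} and Markov's inequality, $Z_\tau$ is outside this list with probability at most $(R_0+1)/\ell$. Apply \eqref{noscale} to these gauges and then let $\ell\to\infty$. This disposes of the range $\eta<|V_\tau|/|X_\tau|\le1/\eta$.

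If instead $|V_t|>|X_t|/\eta$, then $|X_{t+1}|/|V_t|\in[\frac12,\frac32]$ and $|X_{t+1}|\ge|X_t|$. So $w_{t+1}\ge w_t$ unless $t+1$ is a grid time, and grid times have frequency $O(1/N)$. Now \eqref{noscale}, used at time $t+1$ with the gauge $a_{t+1}=|V_t|$, completes the proof of \eqref{lazy}.

\emph{Step 5: an invariant measure.} If $|V_t|\le\eta|X_t|$, then $|X_{t+1}|\ge e^{-b}|X_t|/2$. So $w_{t+1}\ge w_t-1/K$ unless $t+1$ is a grid time. With \eqref{lazy}, this gives $\ee(w_\tau-w_{\tau+1})^+\to0$. The differences $w_t-w_{t+1}$ telescope, so $\ee|w_\tau-w_{\tau+1}|\to0$.

Let $\nu$ be a weak limit of the laws of $[X_\tau]$ weighted by $w_\tau$. Its mass is at least $c$. By the last estimate, $\nu$ is also the limit for $[X_{\tau+1}]$ with the same weights. By \eqref{lazy}, it is the limit for $[Y_\tau]$. Then \eqref{alike} gives $A(m)\nu=\nu$ for all $m$, contradicting (N2).
\end{proof}

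\subsection{A stationary limit}
Let $\xi_t=X_t/r_t$ and $\rho_t=\log(r_{t+1}/r_t)$. Then $|\xi_t|\ge1$, and $\xi_\tau$ is tight by Claim~\ref{cl:tight}. Also $\rho_t\ge-b$ and $\ee\rho_\tau\to0$, so $\rho_\tau$ is tight. Let $\Theta^n_t$ be the vector $V_{t-n:t}$ divided by its norm, or zero if that vector is zero, and let $\Theta_t=(\Theta_t^n)_{n\ge0}$.

The sequences $(M_{\tau+t},\xi_{\tau+t},\rho_{\tau+t},\Theta_{\tau+t})_{t\in\Z}$, padded by constants outside the horizon, are tight in the product topology. Let $(M_t,\xi_t,\rho_t,\Theta_t)_{t\in\Z}$ now denote a weak limit. It is stationary, and $-b\le\ee\rho_0\le0$ by Fatou's lemma. Rebuild a trajectory by
\[
r_0=1,\qquad r_{t+1}=e^{\rho_t}r_t,\qquad X_t=r_t\xi_t\ne0,\qquad V_t=X_{t+1}-A_tX_t .
\]
The relation $V_{t-n:t}=|V_{t-n:t}|\,\Theta^n_t$ is closed and invariant under scaling, so it holds in the limit. The limit has two further properties.
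\begin{itemize}
\item[(P1)] The modes are i.i.d.\ with law $\pi$, and $M_{\ge0}$ is independent of $\big(M_{<0},(X_t/|X_0|)_{t\le0}\big)$.
\item[(P2)] The process $\Theta$ is independent of the process $M$.
\end{itemize}
Indeed, (P1) holds on finite windows before the limit, and independence passes to weak limits. For (P2), the chain rule gives $\sum_tI(M_{t:t+\ell-1};\mathcal D)\le\ell I(M_{0:T-1};\mathcal D)=o(T)$ for each fixed $\ell$. Since $\Theta$ is a function of $\mathcal D$, Pinsker's inequality applies.

Both properties pass to almost every ergodic component. They concern two factors of the process, and ergodic components project to ergodic components of a factor. For (P1), the factor is $(M_{t-1},X_t/|X_t|,|X_t|/|X_{t-1}|)_t$. Its invariant events belong to its past up to null sets, so conditioning on them preserves (P1). For (P2), the factor is $(M,\Theta)$, and the product of an i.i.d.\ process with an ergodic component of $\Theta$ is ergodic.

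We may therefore assume that the limit is ergodic and that $\gamma:=\ee\rho_0\le0<\lambda_1$. By the ergodic theorem and stationarity of $\xi_t$,
\begin{equation}\label{drift}
\tfrac1n\log|X_n|\to\gamma\quad\text{in probability as }n\to\pm\infty .
\end{equation}
If $V_t$ vanished identically, (P1) and Claim~\ref{cl:fk} would give the growth rate $\lambda_1$. So by ergodicity, $V_t\ne0$ for infinitely many negative $t$.

Let $a_t=|V_i|$, where $i$ is the last time before $t$ with $V_i\ne0$. The sequence $a_t/r_t$ is stationary, so \eqref{drift} also holds for $a_n$. Define
\[
x=X_0/a_0,\qquad \mathcal V=(V_t/a_0)_{t\in\Z},\qquad \mathcal V^-=(V_t/a_0)_{t<0},\qquad \omega=M_{<0},\qquad \alpha=M_{\ge0}.
\]
For each $t$ and all large $n$, the window $V_{t-n:t}$ is nonzero, so $\Theta^n_t$ is its true direction. Hence $\mathcal V$ is a function of $\Theta$ and is independent of $(\omega,\alpha)$. By (P1), $\alpha$ is independent of $(x,\mathcal V^-,\omega)$.

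Take $k\ge1$ and $E^\pm_t$ from Claim~\ref{cl:ose} for this $\gamma$. Let $\Pi_t$ be the orthogonal projection with kernel $E_t^-$, and write $\Pi=\Pi_0=\Pi(\alpha)$.

\subsection{What the future and the past reveal}

\begin{claim}\label{cl:future}
The past $\omega$ is independent of $(\alpha,\mathcal V^-,\Pi x)$.
\end{claim}
\begin{proof}
Fix $\ell\ge1$ and $\delta>0$. Let $\tilde X_n$ be $X_n/a_0$ rounded to the lattice $e^{(\gamma-\delta)n}\Z^d$ if $|X_n|/a_0\le e^{(\gamma+\delta)n}$, and let it be zero otherwise. The first case has probability tending to one, and $H(\tilde X_n)\le2d\delta n+O(1)$. Since $\mathcal V$ is independent of the modes,
\[
\sum_{t=\ell}^nI(M_{t-\ell:t-1};\mathcal V,\tilde X_n,M_{\ge t})\le\ell\sum_{i=0}^{n-1}I(M_i;\tilde X_n\mid\mathcal V,M_{>i})\le\ell H(\tilde X_n).
\]
Choose $t=t(n)$ whose term on the left is at most $2d\ell\delta+o(1)$.

Run the recursion backward from $\tilde X_n$ to time $t$. This gives an estimate $\hat x$ of $X_t/a_0$ that is a function of $(\mathcal V,\tilde X_n,M_{\ge t})$. Write $o_P(n)$ for a term whose ratio to $n$ tends to zero in probability. By Claim~\ref{cl:ose}, stationarity and $\lambda_k\ge\gamma$,
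\[
|\Pi_t(\hat x-X_t/a_0)|\le e^{-\lambda_k(n-t)+(\gamma-\delta)n+o_P(n)}\le e^{\gamma t-\delta n+o_P(n)}.
\]
The ratio $a_0/a_t=e^{-\gamma t+o_P(n)}$ is a function of $\mathcal V$. So the same data determine $\Pi_tX_t/a_t$ up to an error tending to zero in probability. They determine $M_{\ge t}$ and $(V_{t+i}/a_t)_{i<0}$ exactly.

Shift time by $t$, and use lower semicontinuity of mutual information under weak convergence. This gives $I(M_{-\ell:-1};\alpha,\mathcal V^-,\Pi x)\le2d\ell\delta$. Let $\delta\to0$ and then $\ell\to\infty$.
\end{proof}

Let $\mu_{v,\omega}$ be the conditional law of $x$ given $\mathcal V^-=v$ and $\omega$.

\begin{claim}\label{cl:past}
Almost surely, $\mu_{v,\omega}$ is carried by a translate of $E_0^+(\omega)$.
\end{claim}
\begin{proof}
Take two conditionally independent copies of $(X_t/a_0)_{t\le0}$ given $(\mathcal V^-,\omega)$. They have the same modes and inputs, so their difference solves the homogeneous recursion. By \eqref{drift}, its norm at time $-n$ is at most $e^{-\gamma n+o_P(n)}$. At time $0$ it is therefore zero or has backward rate at most $-\gamma$.
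\end{proof}

\begin{claim}\label{cl:rigid}
The past $\omega$ is independent of $(\mathcal V^-,x)$.
\end{claim}
\begin{proof}
Since $\omega$ is independent of $\mathcal V^-$, it suffices to show that $\mu_{v,\omega}$ does not depend on $\omega$. As $\alpha$ is independent of $(x,\mathcal V^-,\omega)$, the conditional law of $\Pi x$ given $(v,\omega,\alpha)$ is $\Pi(\alpha)\mu_{v,\omega}$. Let $\omega'$ be an independent copy of $\omega$. By Claim~\ref{cl:future}, for almost every $(v,\omega,\omega')$,
\begin{equation}\label{sameproj}
\Pi(\alpha)\mu_{v,\omega}=\Pi(\alpha)\mu_{v,\omega'}\quad\text{for almost every }\alpha .
\end{equation}
If $k=d$, then $\Pi$ is the identity and we are done. Assume $k<d$, so that $\lambda_d<\gamma$.

Let $\mathcal N$ be the space of symmetric matrices $F$ such that $\Pi(\alpha)F\Pi(\alpha)=0$ almost surely. Since $\Pi_1A_0=\Pi_1A_0\Pi_0$ and $\Pi_1$ is independent of $M_0$, each map $F\mapsto A(m)FA(m)^\tp$ sends $\mathcal N$ into itself. Being injective, it sends $\mathcal N$ onto itself.

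The space $\mathcal N$ contains no nonzero PSD matrix. The range of such a matrix would lie in $E_0^-$ almost surely, contrary to Claim~\ref{cl:fk} and $\gamma<\lambda_1$. By compactness, the distance from a PSD matrix to $\mathcal N$ is at least a fixed positive multiple of its trace. Thus there is $C$ with
\begin{equation}\label{trace}
\tr Q_1\le C\tr Q_2\quad\text{whenever }Q_1,Q_2\text{ are PSD and }Q_1-Q_2\in\mathcal N .
\end{equation}

Let $Q_\omega$ be the matrix that Claim~\ref{cl:Q} assigns to the law of the difference of two independent samples from $\mu_{v,\omega}$. By Claim~\ref{cl:past}, its range lies in $E_0^+(\omega)$, on which $\Pi(\alpha)$ is almost surely injective. So \eqref{sameproj} gives $Q_\omega-Q_{\omega'}\in\mathcal N$.

Fix a typical $(v,\omega')$, and let $\Psi_n=\Phi_{-n,0}^{-1}$ be formed from $\omega$. By the invariance of $\mathcal N$ and \eqref{trace}, for almost every $\omega$ and all $n$,
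\[
\tr(\Psi_nQ_{\omega'}\Psi_n^\tp)\le C\tr(\Psi_nQ_\omega\Psi_n^\tp).
\]
The right side grows at exponential rate at most $-2\gamma$. If the fixed matrix $Q_{\omega'}$ were nonzero, Claim~\ref{cl:fk} would make the left side grow at rate $-2\lambda_d>-2\gamma$. Hence $Q_{\omega'}=0$, and almost every $\mu_{v,\omega}$ is a point mass.

By \eqref{sameproj}, the difference of the two points for $\omega$ and $\omega'$ lies in $E_0^-(\alpha)$ for almost every $\alpha$. By Claim~\ref{cl:fk}, it is zero.
\end{proof}

\subsection{The contradiction}
Shift Claim~\ref{cl:rigid} by one step. It says in particular that $M_0$ is independent of $\big((V_t/a_1)_{t\le0},X_1/a_1\big)$. These variables determine $a_0/a_1$, and so they determine
\[
A(M_0)\,x=\frac{X_1-V_0}{a_0}.
\]
Thus $A(M_0)x$ is independent of $M_0$. But $x\ne0$ is also independent of $M_0$. The law of $x$ therefore has the same image under all the $A(m)$, contradicting (N1). Hence $R^*>R_0$. \qed

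\section{Proof of Corollary \ref{cor:generic}}\label{app:generic}

Outside a null set, the entries of the $A(m)$ are algebraically independent over $\mathbb Q$. Then each of $A(1)$, $A(2)$ and $A(1)^{-1}A(2)$ has algebraically independent eigenvalues. An eigenvalue $z$ of modulus one would give the relation $z\bar z=1$ between eigenvalues. So the modes are distinguishable.

Let $\mathcal G$ be the complex Zariski closure of the group generated by the $A(m)$. The eigenvalues of $A(1)$ are multiplicatively independent, so $\mathcal G$ contains every invertible matrix that is diagonal in an eigenbasis of $A(1)$. The same holds for $A(2)$. Hence, in the eigenbasis of $A(1)$, the Lie algebra of $\mathcal G$ contains all diagonal matrices and the matrix $A(2)$. By algebraic independence, $A(2)$ has no zero entry in this basis. Repeated brackets with diagonal matrices isolate each off-diagonal entry, so $\mathcal G=GL_d(\mathbb C)$.

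The $A(m)$ therefore preserve no finite union of nonzero proper subspaces and are not conformal for a common inner product. So the plant is irreducible, and Claim~\ref{cl:fur} gives $\lambda_1>\lambda_d$ for every $\pi$. Theorem~\ref{thm:main} applies. \qed

\section{Proof of Proposition \ref{prop:tiles}}\label{app:tiles}

Up to a null set, the parallelogram $D[-1,1]^2$ is the disjoint union of the maximal dyadic squares in its interior. Let their areas be $4p_i$, so that $\sum_ip_i=1$. Those of side $2^{-j}$ have total area $O(2^{-j})$. Hence $\bar H=\sum_ip_i\log(1/p_i)$ is finite and positive. Set $a=e^{\bar H/2}$, so that $\lambda_1+\lambda_2=\bar H>0$.

The only probability measure on $\PP$ preserved by $D$ is the point mass at the first axis, and $DO$ moves that axis. So the plant is irreducible, and $\lambda_1>\lambda_2$ by Claim~\ref{cl:fur}. Since $\bar H\le R_0\le R^*$, it remains to prove $R^*\le\bar H$.

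Use frames of length $n+1$. At the first step, $C^1$ rounds $Y_t$ to the lattice $\theta+2\Lambda\Z^2$, and $C^0$ subtracts the result. For now let $\theta$ be a shared independent dither \cite{Ziv}, uniform on $[-\Lambda,\Lambda]^2$. The rounding error is then uniform on that square. For the next $n$ steps, $C^1$ follows the noise-free trajectory $x_t$ that starts from this error and uses the true modes and inputs.

Suppose that, given the earlier packets and modes of the frame, $x_t$ is uniform on $[-s,s]^2$. Since $O$ preserves this square, $A_tx_t$ is uniform on $asD[-1,1]^2$ in either mode. The encoder sends the index $i$ of the scaled dyadic square containing $A_tx_t$, and $C^0$ subtracts its center. Then $x_{t+1}$ is uniform on a centered square of half-side $as\sqrt{p_i}$. So the indices are i.i.d.\ with law $(p_i)$, and $\log(s/\Lambda)$ is a random walk with integrable steps of mean $\log a-\bar H/2=0$.

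The true state differs from $x_t$ by the noise accumulated in the frame. Choose $\Lambda^2$ larger than the second moment of this difference. Since $s\le a^n\Lambda$, the strategy is stabilizing for any values of the dithers.

Assign length $\log(1/p_i)$ to index $i$, and code lattice indices as in Appendix~\ref{app:upper}. The $n$ square indices have mean total length $n\bar H$. Whatever the next dither is, the next lattice index has length at most $C\log(2+|X_t|/\Lambda)$, where $t$ is the first time of the next frame. This has mean $o(n)$, by the law of large numbers for $\log(s/\Lambda)$. The sum of these two bounds thus has mean $n\bar H+o(n)$.

Frame by frame, fix $\theta$ at a value for which the mean of this sum does not exceed its average over $\theta$. The result is a deterministic stabilizing strategy of rate at most $\bar H+o(1)$. Let $n\to\infty$. \qed

\end{document}
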